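# The Rank of Elastic Representation: When the Frobenius Penalty Removes Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic Representation (ElRep) adds a Frobenius-norm penalty to a nuclear-norm penalty on the last-layer representation, in order to retain correlated features that the nuclear norm would discard. The supporting theory replaces these penalties by the $\ell_1$ and $\ell_2$ norms of a vector. We ask whether its conclusion holds for the matrix penalties themselves, and find that under square loss it is largely reversed. For every fixed head and generic labels, a heavy Frobenius penalty gives the smallest rank on the whole path. No amount of it can bring a rank-deficient representation to full rank. The rank is non-increasing in the Frobenius weight for all labels exactly when the Gram matrix of the head is a multiple of the identity plus a matrix of rank at most one. This class contains all two-feature and all equicorrelated problems. For other heads the rank can also rise, and we determine every pair of ranks that can occur. When the head is trained with weight decay, the rank is again non-increasing.

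## 1 INTRODUCTION

A model that depends on few features is fragile on groups where those features are missing, while a model that uses every available feature picks up spurious ones. Penalties on the representation try to balance these risks without group annotations. Shi et al. (2024) penalize the nuclear norm of the last-layer features. Wen et al. (2025) argue that this penalty, like the lasso, keeps too few of a set of correlated invariant features. Their method, ElRep, adds a squared Frobenius norm, following the elastic net (Zou and Hastie, 2005).

The formal support for this remedy is their Proposition 5.2. For two positively correlated features with positive effects, adding a ridge term to the lasso never removes a feature and sometimes restores one. That statement concerns the support of a vector. The nuclear norm controls the rank of a matrix, so the corresponding question for ElRep is:

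*With the nuclear-norm weight held fixed, does the Frobenius penalty increase the rank of the representation?*

We answer this question for square loss, which is also the loss in the original analysis. Our contributions are as follows.

1. The nuclear norm alone keeps *at least* as many features as thresholding the singular values of the marginal correlations. A heavy Frobenius penalty reduces the rank to this count, and we bound the excess with a sharp constant (Theorem 4.1).
2. The Frobenius penalty *never completes the rank*, because the smallest singular value of the representation is non-increasing in its weight (Theorem 4.2). This is the only nontrivial restriction that holds for all heads (Theorem 4.3).
3. We *characterize the heads* for which the Frobenius penalty can only remove features. We also show that the analogue of Proposition 5.2 holds only for heads on which the penalty has no effect on the rank (Theorem 4.4).

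Section 2 reviews earlier work. Section 3 sets up the problem and solves a two-feature example. Section 4 states the results, and Section 5 concludes. Proofs are in the appendix.

## 2 RELATED LITERATURE

Two lines of work are close to ours: feature selection by the elastic net, and the rank of spectrally regularized estimators.

As its ridge weight grows, the elastic net moves from the lasso to marginal screening (Zou and Hastie, 2005). Ke and Wang (2022) compare selection errors along this path. Efron et al. (2004) and Duan et al. (2011) give conditions under which the lasso support is monotone in the $\ell_1$ weight. Proposition 5.2 of Wen et al. (2025), which varies the ridge weight instead, is the direct precursor of our results.

For nuclear-norm regression, Yuan et al. (2007) give the solution under an orthogonal design. Bach (2008) and Bunea et al. (2011) study recovery of the true rank under statistical assumptions. Nuclear and Frobenius penalties have been combined for matrix completion (Sun and Zhang, 2012) and subspace learning (Kim et al., 2015). Garrod and Keating (2024) and Garrod et al. (2026) study the low-rank bias that depth induces on freely optimized features. To our knowledge, the dependence of the exact rank on the Frobenius weight has not been determined for non-orthogonal designs.

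Near the selection threshold, our optimality conditions reduce to the Lyapunov complementarity problem studied by Gowda and Song (2000). In that limit, Theorem 4.2 follows from the positivity of the matrices $[(f(d_i)+f(d_j))/(d_i+d_j)]$ of Kwong (1989), with $f(d)=d+\lambda_2$. Our theorem holds at any distance from the threshold.

## 3 METHODOLOGY

### 3.1 Preliminaries and Notations

The labels of $n$ examples form $Y\in\mathbb R^{n\times K}$. The representation is $\Phi\in\mathbb R^{n\times m}$ and the head is $W\in\mathbb R^{m\times K}$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|\cdot\|_*$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms.

### 3.2 Elastic Representation with a Fixed Head

For $\lambda_1>0$ and $\lambda_2\ge0$, we study

$$\min_\Phi\ \tfrac12\|\Phi W-Y\|_{\mathrm F}^2+\lambda_1\|\Phi\|_*+\tfrac{\lambda_2}{2}\|\Phi\|_{\mathrm F}^2. \tag{1}$$

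The head must be fixed or penalized, since otherwise rescaling $\Phi$ and $W$ makes both penalties arbitrarily small. We fix it, as in the synthetic experiment of Wen et al. (2025), and treat weight decay in Section 4.4. The matrix $\Phi$ is unconstrained. A linear representation $\Phi=XA$ is the special case in which $Y$ is first projected onto the column space of $X$.

The rows of a minimizer lie in the column space of $W$, because projecting them there keeps the loss and lowers the penalty. We may therefore take $m=p:=\operatorname{rank}W$, and we assume $n\ge p$. With

$$\Sigma=WW^\top\succ0,\qquad C=WY^\top,\qquad B=\Phi^\top,$$

problem (1) becomes

$$\min_B\ \tfrac12\langle B,(\Sigma+\lambda_2I)B\rangle-\langle C,B\rangle+\lambda_1\|B\|_*. \tag{2}$$

This is also multivariate regression with feature covariance $\Sigma$ and marginal correlations $C$. As the labels vary, $C$ ranges over all $p\times n$ matrices. The minimizer is unique and continuous in the data. We write

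$$r(\lambda_2)=\operatorname{rank}\Phi(\lambda_2),\qquad k(x)=\#\{i:\sigma_i(C)>x\}.$$

### 3.3 Thought Experiment

Take two features with $\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, $0<\rho<1$, and marginal correlations $c_1>c_2>0$. Up to scale, the ridge term replaces $\rho$ by $\tilde\rho=\rho/(1+\lambda_2)$. When $c_2>\rho c_1$, Proposition 5.2 of Wen et al. (2025) says that the elastic net keeps both features exactly when

$$\lambda_1<\frac{c_2-\tilde\rho c_1}{1-\tilde\rho}.$$

This threshold *increases* to $c_2$ as $\lambda_2\to\infty$. The matrix problem has the same limit but approaches it from the other side.

**Proposition 3.1.** *Let $C=\operatorname{diag}(c_1,c_2)$. Then $r(\lambda_2)=2$ exactly when*

$$\lambda_1<\frac{2c_1c_2}{T+\sqrt{T^2-4c_1c_2}},\qquad T=\frac{(c_1+c_2)^2}{\sqrt{(c_1+c_2)^2+\tilde\rho^2(c_1-c_2)^2}}.$$

*This threshold strictly decreases to $c_2$ as $\lambda_2\to\infty$.*

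Correlation makes the weaker feature harder to keep under the $\ell_1$ norm and easier to keep under the nuclear norm. The ridge term weakens the correlation in both cases, so its effects are opposite.

## 4 THEORETICAL ANALYSIS

We first bound the rank for an arbitrary head, then determine how it can change, and finally let the head be trained. Throughout, $\lambda_1>0$ is fixed.

### 4.1 Number of Features

**Settings.** Let $d_{\min}$ and $d_{\max}$ be the extreme eigenvalues of $\Sigma$. Define $\theta\in[0,\pi/2)$ by

$$\sin\theta=\frac{d_{\max}-d_{\min}}{d_{\max}+d_{\min}+2\lambda_2}.$$

**Theorem 4.1.** *For every head, all labels and every $\lambda_2\ge0$,*

$$k(\lambda_1)\le r(\lambda_2)\le k(\lambda_1\cos\theta).$$

*For each head and each $\lambda_2$, no larger constant can replace $\cos\theta$. Moreover, for $i>k(\lambda_1)$,*

$$\sigma_i(\Phi(\lambda_2))\le\frac{2\lambda_1\sin\theta}{d_{\min}+\lambda_2}.$$

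Since $\theta\to0$ as $\lambda_2\to\infty$, we get $r(\lambda_2)=k(\lambda_1)\le r(0)$ for all large $\lambda_2$, unless $\lambda_1$ is a singular value of $C$. The lasso can discard many features that pass marginal screening, and the ridge term recovers them. The nuclear norm leaves no such deficit. Any feature beyond the marginal count has size $O(\lambda_2^{-2})$.

The lower bound is an elementary consequence of the optimality conditions and may be known. At $\lambda_2=0$ it uses only that the Hessian of the loss does not raise the rank of a matrix, so it also holds when the examples are reweighted by group.

### 4.2 Gains and Losses

**Theoretical results.** The next result holds at every value of $\lambda_2$ and for arbitrarily ill-conditioned heads.

**Theorem 4.2.** *For every head and all labels, $\sigma_p(\Phi(\lambda_2))$ is non-increasing in $\lambda_2$. In particular, whenever ElRep keeps all $p$ features, so does the nuclear norm alone.*

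For $p=2$ this is the converse of the implication proved for the elastic net. In higher dimensions, it is the only nontrivial constraint.

**Theorem 4.3.** *Fix $p$ and $\lambda_2>0$. A pair $(i,j)$ equals $(r(0),r(\lambda_2))$ for some head and labels if and only if*

$$i=j=0,\qquad\text{or}\qquad 1\le j\le i\le p,\qquad\text{or}\qquad 1\le i<j<p.$$

Thus the Frobenius penalty can reduce $p$ features to one. It can also raise one feature to $p-1$, but never to $p$.

### 4.3 Feature Selection for a Given Head

**Theoretical results.** We now determine which heads allow each direction of change.

**Theorem 4.4.** *Fix the head.*

*(a) If $\Sigma=aI+bww^\top$ for some scalars $a,b$ and vector $w$, then $r$ is non-increasing on $[0,\infty)$ for all labels. For any other head and any $\lambda_2>0$, some labels give $r(\lambda_2)>r(0)$.*

*(b) If $\Sigma=aI$, then $r$ is constant for all labels. For any other head and any $\lambda_2>0$, some labels give $r(\lambda_2)<r(0)$.*

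The class in (a) includes every problem with $p=2$ and every equicorrelation matrix, with correlation of either sign. In particular, it includes heads whose class vectors have equal lengths and equal angles. A group of equally correlated features is the standard motivation for the elastic net. For such a group, the Frobenius term in (2) never adds a feature, and for some labels it removes one.

### 4.4 Trained Head

**Settings.** Add $\frac\omega2\|W\|_{\mathrm F}^2$ to (1), with $\omega>0$, and minimize over both $\Phi$ and $W$ at width $m\ge\operatorname{rank}Y$. A standard singular-value argument then separates the problem.

**Proposition 4.5.** *Let $\tau^2=\min_{s>0}(2\lambda_1/s+\lambda_2)(s^2+\omega)$. Every global minimizer satisfies*

$$\#\{i:\sigma_i(Y)>\tau\}\le\operatorname{rank}\Phi\le\#\{i:\sigma_i(Y)\ge\tau\}.$$

*The threshold $\tau$ strictly increases with $\lambda_2$, so the rank is non-increasing.*

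For one-hot labels, the numbers $\sigma_i(Y)^2$ are the class sizes. The Frobenius term therefore raises the size a class needs in order to contribute a feature.

## 5 CONCLUSION

The feature-preserving property of the elastic net does not transfer to the rank of an elastic representation. Under square loss, the Frobenius term can only remove features when the head is equicorrelated or trained with weight decay. For any fixed head it cannot restore full rank, and generically it yields the smallest rank once it is heavy enough.

These results concern exact minimizers and count features by rank. They do not cover cross-entropy, early stopping, or representations restricted to coordinatewise rescaling, and they do not dispute the reported accuracy gains of ElRep. They show that the analogy with the elastic net is not enough to explain those gains. We leave open whether, for an arbitrary head and Gaussian $C$, the expected rank is non-increasing.

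## A Optimality conditions

Dividing $B$ and $C$ by $\lambda_1$, we assume $\lambda_1=1$ except where $\lambda_1$ is displayed. Write $t=\lambda_2$, $\Sigma_t=\Sigma+tI$ and $M=CC^\top$. A matrix $B$ solves (2) exactly when

$$C=\Sigma_tB+G,\qquad G\in\partial\|B\|_*. \tag{3}$$

The subgradients are the matrices with $\|G\|\le1$ and $\langle G,B\rangle=\|B\|_*$. Equivalently, if $B=UDV^\top$ is a compact SVD, then $G=UV^\top+G_0$ with $U^\top G_0=0$, $G_0V=0$ and $\|G_0\|\le1$ (Watson, 1992). We repeatedly use the fact that a small perturbation cannot lower the rank of a matrix.

**Lemma A.1.** *The matrix $P=(BB^\top)^{1/2}$ is the unique $P\succeq0$ for which*

$$N:=(I+\Sigma_tP)(I+P\Sigma_t)-M\succeq0,\qquad PN=0. \tag{4}$$

*In particular, $r(t)$ depends on $C$ only through $M$.*

*Proof.* For $P\succeq0$, the matrix $E=I+\Sigma_tP$ is invertible, since $\Sigma_tP$ has nonnegative eigenvalues.

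At the minimizer, $B=PG$ and $P(I-GG^\top)=0$. Hence $C=EG$ and
$$N=E(I-GG^\top)E^\top=I-GG^\top,$$
which gives (4).

Conversely, assume (4) and put $G=E^{-1}C$ and $B=PG$. Since $EN=N$, we have $GG^\top=I-N$. Thus $\|G\|\le1$, $BB^\top=P^2$ and $\langle G,B\rangle=\operatorname{Tr}P$. So (3) holds. ∎

The next lemma is used to build examples. Let $\mathcal U\subseteq\mathbb R^p$ be a subspace, $S$ the compression of $\Sigma$ to $\mathcal U$, and $H$ a symmetric operator on $\mathcal U$. Put $S_t=S+tI$, and let $\bar P_t$ minimize the strongly convex function $\operatorname{Tr}(PS_tP)-\langle H,P\rangle$ over $P\succeq0$ on $\mathcal U$. This minimizer is continuous in the data and is characterized by

$$\bar N_t:=S_t\bar P_t+\bar P_tS_t-H\succeq0,\qquad \bar P_t\bar N_t=0. \tag{5}$$

**Lemma A.2.** *Let $M$ equal $I+\varepsilon H$ on $\mathcal U$ and $0$ on $\mathcal U^\perp$. For fixed $t$ and all small $\varepsilon>0$, we have $r(t)\ge\operatorname{rank}\bar P_t$. Equality holds if $\bar P_t+\bar N_t\succ0$.*

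*Proof.* Extend $H$ by zero and let $\Pi$ be the projection onto $\mathcal U^\perp$. Then (4) reads

$$N=\Pi-\varepsilon H+\Sigma_tP+P\Sigma_t+\Sigma_tP^2\Sigma_t.$$

Taking the inner product with $P$ gives

$$\langle\Pi,P\rangle+2\operatorname{Tr}(P\Sigma_tP)\le\varepsilon\langle H,P\rangle.$$

So $P=O(\varepsilon)$ and $\langle\Pi,P\rangle=O(\varepsilon^2)$. Any limit point $\bar P$ of $P/\varepsilon$ is therefore supported on $\mathcal U$. Along the same sequence, the compression of $N/\varepsilon$ to $\mathcal U$ tends to $\bar N=S_t\bar P+\bar PS_t-H\succeq0$. The last display gives $\langle\bar P,\bar N\rangle\le0$, so $\bar P=\bar P_t$ by (5). This proves the inequality.

Since $N=\Pi+O(\varepsilon)$, the Schur complement of its $\mathcal U^\perp$ block is $\varepsilon\bar N_t+o(\varepsilon)$. Hence $\operatorname{rank}N\ge\dim\mathcal U^\perp+\operatorname{rank}\bar N_t$. Together with $\operatorname{rank}P+\operatorname{rank}N\le p$, this gives the equality case. ∎

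## B Proof of Theorem 4.1

Write $r=r(t)$ and $k=k(1)$. By (3), $C$ is within operator distance $1$ of a matrix of rank $r$. Hence $\sigma_{r+1}(C)\le1$, which is the lower bound.

The Kantorovich inequality says that the angle between $y\ne0$ and $\Sigma_ty$ is at most $\theta$, with equality for some $y$. Let $x$ be a unit vector in the row space of $B$, and put $u=Gx$, $y=Bx$ and $s=\|\Sigma_ty\|>0$. Then $\|u\|=1$ and $\langle u,y\rangle>0$. The angle between $u$ and $\Sigma_ty$ is thus less than $\pi/2+\theta$, so

$$\|Cx\|^2=\|u+\Sigma_ty\|^2>1-2s\sin\theta+s^2\ge\cos^2\theta. \tag{6}$$

This holds on a subspace of dimension $r$, which gives the upper bound.

If $r>k$, the span of the first $k+1$ right singular vectors of $B$ contains a unit vector $x$ with $\|Cx\|\le\sigma_{k+1}(C)\le1$. For this $x$, (6) gives $s<2\sin\theta$. Also $s\ge(d_{\min}+t)\sigma_{k+1}(B)$, which proves the bound on the singular values.

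For $\theta=0$, sharpness follows from the lower bound. For $\theta>0$, take $y$ attaining the angle $\theta$ and scale it so that $\|\Sigma_ty\|=\sin(\theta-\varepsilon)$. In the plane of $y$ and $\Sigma_ty$, choose a unit vector $u$ at angle $\pi/2-\varepsilon$ from $y$ and at angle $\pi/2+\theta-\varepsilon$ from $\Sigma_ty$. Since $\langle u,y\rangle>0$, there is $P\succ0$ with $Pu=y$. For $C=I+\Sigma_tP$, the minimizer $B=P$ has rank $p$, while $\sigma_p(C)\le\|Cu\|=\cos(\theta-\varepsilon)$. ∎

## C Proofs of Proposition 3.1 and Theorem 4.2

Put $L=\Sigma_t^{-1}$, $R=(LML)^{1/2}$ and $Q=R-L$.

**Lemma C.1.** *We have $r(t)=p$ if and only if $Q\succ0$, and in that case $P=Q$.*

*Proof.* If $P\succ0$, then $N=0$. Multiplying (4) by $L$ on both sides gives $(L+P)^2=LML$, so $P=Q$. Conversely, if $Q\succ0$, then $P=Q$ satisfies (4) with $N=0$. ∎

*Proof of Proposition 3.1.* Restoring $\lambda_1$, the condition for rank two is $R\succ\lambda_1L$. Equivalently, $\lambda_1$ lies below the smaller eigenvalue of $\Sigma_tR$. This matrix is unchanged when $\Sigma_t$ is rescaled, so take $\Sigma_t$ with diagonal $1$ and off-diagonal $\tilde\rho$.

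The determinant of $\Sigma_tR$ is $c_1c_2$. With $\Delta=\det R=c_1c_2/(1-\tilde\rho^2)$, the Cayley–Hamilton theorem gives

$$R=\frac{LML+\Delta I}{\sqrt{\operatorname{Tr}(ML^2)+2\Delta}}.$$

Here $\operatorname{Tr}(ML)=(c_1^2+c_2^2)/(1-\tilde\rho^2)$ and $\operatorname{Tr}(ML^2)=(c_1^2+c_2^2)(1+\tilde\rho^2)/(1-\tilde\rho^2)^2$. Substitution gives $\operatorname{Tr}(\Sigma_tR)=T$. The threshold is therefore the smaller root of $x^2-Tx+c_1c_2$. Finally, $T$ strictly increases to $c_1+c_2$ as $\lambda_2\to\infty$. ∎

*Proof of Theorem 4.2.* There is nothing to prove unless $r(t_1)=p$ for some $t_1$. Then $M\succ0$, and $Q$ is smooth in $t$. Since $L'=-L^2$, differentiating $R^2=LML$ gives

$$RR'+R'R=-LR^2-R^2L. \tag{7}$$

Let $X=\int_0^\infty e^{-sR}RQRe^{-sR}\,ds$, so that $RX+XR=RQR=R^3-RLR$. Substitution shows that the unique solution of (7) is $R'=R^2-RL-LR-2X$. Hence

$$Q'=R'+L^2=Q^2-2X.$$

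Let $q(t)$ be the smallest eigenvalue of $Q$, with unit eigenvector $x$. From $Q\succeq qI$ we get $X\succeq qR/2$. The function $q$ is locally Lipschitz, and wherever it is differentiable,

$$q'=x^\top Q'x\le q^2-q\,x^\top Rx=-q\,x^\top Lx.$$

So $q$ is decreasing on every interval where it is positive. As $q(t_1)>0$, it is positive and decreasing on all of $[0,t_1]$. By Lemma C.1, it equals $\sigma_p(\Phi(t))$ there. ∎

## D Proof of Theorem 4.3

By (3), $B=0$ exactly when $\|C\|\le1$, whatever $t$ is. With Theorem 4.2, this proves necessity.

For sufficiency we construct two blocks. Multiplying $\Sigma$ and $t$ by a common factor only rescales $B$, so each block may be built at any convenient $t>0$. Both use Lemma A.2 with $\mathcal U$ the whole space. Let $D=\operatorname{diag}(1,\dots,h)$.

**From rank $h$ to rank $1$, in dimension $h$.** Take $\Sigma=D$ and $H=\mathbf 1\mathbf 1^\top-\delta I$. The Cauchy matrix $[1/(i+j)]$ is positive definite, so for small $\delta>0$,

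$$\bar P_0=[1/(i+j)]-\tfrac\delta2D^{-1}\succ0,\qquad\bar N_0=0.$$

Hence $r(0)=h$ for small $\varepsilon$. The matrix $M=I+\varepsilon H$ has one eigenvalue above $1$ and the rest below $1$. Theorem 4.1 gives $r(t)=1$ for large $t$.

**From rank $1$ to rank $h$, in dimension $h+1$.** Let $z\in\mathbb R^h$ be a multiple of $\mathbf 1$, and let $\Gamma$ solve $(D+I)\Gamma+\Gamma(D+I)=zz^\top-I$. For $z$ large, positivity of the Cauchy matrix $[1/(i+j+2)]$ gives $\Gamma\succ0$ and $z^\top\Gamma z>1/2$. Set

$$\bar P=\begin{pmatrix}z^\top\Gamma z&-z^\top\Gamma\\-\Gamma z&\Gamma\end{pmatrix},\qquad \bar N=\begin{pmatrix}1&z^\top\\ z&zz^\top\end{pmatrix}.$$

These matrices are positive semidefinite, have ranks $h$ and $1$, and satisfy $\bar P\bar N=0$. With $\Lambda=\operatorname{diag}(1,D+I)$, define

$$H=\Lambda\bar P+\bar P\Lambda-\bar N=\begin{pmatrix}h_0&g^\top\\ g&-I\end{pmatrix},\qquad h_0=2z^\top\Gamma z-1>0.$$

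Take $\Sigma=\operatorname{diag}(\eta,D)$. At $t=1$ and $\eta=0$, the pair $(\bar P,\bar N)$ solves (5). For small $\eta>0$, continuity shows that $\bar P_1$ and $\bar N_1$ still have ranks $h$ and $1$.

At $t=0$, the objective at $\begin{pmatrix}\alpha&\beta^\top\\ \beta&\Omega\end{pmatrix}\succeq0$ equals

$$\big[\eta\alpha^2-h_0\alpha\big]+\big[\beta^\top(D+\eta I)\beta-2g^\top\beta\big]+\operatorname{Tr}(D\Omega^2+\Omega).$$

The brackets are minimized by $\alpha=h_0/(2\eta)$ and a bounded $\beta$. Completing these with $\Omega=\beta\beta^\top/\alpha=O(\eta)$ gives a feasible point, so the minimizer also has $\operatorname{Tr}\Omega=O(\eta)$. The lower right block $D\Omega+\Omega D+I$ of $\bar N_0$ is then positive definite for small $\eta$. Also $\bar P_0\ne0$, because $h_0>0$. Thus $\bar P_0$ and $\bar N_0$ have ranks $1$ and $h$. Lemma A.2 gives $r(0)=1$ and $r(1)=h$.

**Direct sums.** By (3), ranks add over block-diagonal problems. A one-dimensional block has constant rank $1$ if $C=2$ and constant rank $0$ if $C=0$. For $1\le j\le i\le p$, use the first block with $h=i-j+1$ and add $j-1$ blocks of rank one. For $1\le i<j<p$, use the second with $h=j-i+1$ and add $i-1$ blocks of rank one. These use $i$ and $j+1$ dimensions, respectively. Fill the remaining dimensions with blocks of rank zero. The pair $(0,0)$ comes from $C=0$. ∎

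## E Proof of Theorem 4.4

### E.1 Part (b)

If $\Sigma=aI$, then $\theta=0$ and Theorem 4.1 gives $r\equiv k(1)$. Otherwise, take a plane spanned by eigenvectors with distinct eigenvalues. In a suitable orthonormal basis, $\Sigma$ acts on it as a multiple of the matrix in Section 3.3. Support $C$ on this plane, and scale it so that $1$ lies strictly between the thresholds of Proposition 3.1 at $0$ and at $t$. Then $r(0)=2>r(t)$.

### E.2 Part (a): other heads allow a gain

Suppose $\Sigma$ is not of the stated form. Then it has a three-dimensional compression $S$ with distinct eigenvalues. This is clear if $\Sigma$ has at least three distinct eigenvalues. Otherwise it has two eigenspaces, containing orthonormal pairs $e_1,e_2$ and $e_3,e_4$, and we take $\mathcal U=\operatorname{span}(e_1,e_3,e_2+e_4)$.

Choose a unit vector $v\in\mathcal U$ with $v,Sv,S^2v$ independent. Put $H=Svv^\top+vv^\top S$ and $\mathcal S=\operatorname{span}(v,Sv)$. We claim that $\operatorname{rank}\bar P_t\ge2$ for every $t>0$.

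Since $v^\top Hv>0$, we have $\bar P_t\neq0$. Suppose $\bar P_t=uu^\top$. By (5), $x^\top Hx\le0$ for all $x\perp u$. If $u\notin\mathcal S$, some $x\perp u$ has $\langle x,v\rangle=\langle x,Sv\rangle=1$, and then $x^\top Hx=2$. So $u\in\mathcal S$. The equation $\bar N_tu=0$ reads

$$\|u\|^2S_tu+(u^\top S_tu)u=Hu\in\mathcal S.$$

Hence $Su\in\mathcal S$, which forces $u=\alpha v$. Comparing coefficients of $Sv$ gives $\alpha^2=1$, and comparing coefficients of $v$ then gives $t=0$. This proves the claim.

Now fix $t>0$ and replace $H$ by $H-\delta(I-vv^\top)$. For small $\delta>0$ we still have $\operatorname{rank}\bar P_t\ge2$, while $\bar P_0=vv^\top$ and $\bar N_0=\delta(I-vv^\top)$. Lemma A.2 gives $r(0)=1<r(t)$.

### E.3 Part (a): monotonicity

Let $\Sigma=aI+bww^\top$. By part (b) we may assume $p\ge2$ and $b\ne0$. We take $w=e_1$ by a rotation and a rescaling of $b$, and $n=p$ by Lemma A.1. The number $\gamma=b/(a+t)$ exceeds $-1$ and moves monotonically toward $0$ as $t$ grows.

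Put $Z=(a+t)B+G$. Then $(a+t)B$ is obtained from $Z$ by soft-thresholding its singular values at $1$, and (3) becomes

$$C=Z+\gamma\,ww^\top(a+t)B. \tag{8}$$

In particular, $Z$ is continuous in $(t,C)$, and $r(t)$ counts its singular values above $1$. Suppose, for a contradiction, that $r(t_0)<r(t_1)$ with $t_0<t_1$.

**Step 1: a generic counterexample.** Write $G=UV^\top+G_0$ at $t_0$. Replacing $C$ by $C-\varepsilon G_0$ preserves $B(t_0)$ and leaves $Z(t_0)$ with no singular value equal to $1$. For small $\varepsilon>0$, the inequality $r(t_0)<r(t_1)$ still holds, and it now survives all small perturbations of $C$. Let $C_\perp$ be $C$ without its first row $c^\top$. We may thus assume that $1$ is not an eigenvalue of $A=C_\perp^\top C_\perp$.

**Step 2: reduction to one row.** By (8), $Z$ differs from $C$ only in its first row $z^\top$, so $Z^\top Z=A+zz^\top$. Let $f(\mu)=1-\mu^{-1/2}$ for $\mu>1$ and $f(\mu)=0$ otherwise. Soft-thresholding maps $Z$ to $Zf(Z^\top Z)$. Hence $z$ solves

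$$z+\gamma F(z)=c,\qquad F(z)=f(A+zz^\top)z. \tag{9}$$

Any solution of (9) gives a solution of (3), so it is unique. Soft-thresholding is a 1-Lipschitz gradient of a convex function. The same is therefore true of $F$, which is its first row as a function of the first row.

Let $k_0$ be the number of eigenvalues of $A$ above $1$, and let $\mu(z)$ be the $(k_0+1)$-st largest eigenvalue of $A+zz^\top$. Interlacing gives $r(t)\in\{k_0,k_0+1\}$, with $r(t)=k_0$ exactly when $\mu(z)\le1$. Move $t_0$ to the last point before $t_1$ at which $r=k_0$. There $\mu(z)=1$. No eigenvector for this eigenvalue is orthogonal to $z$, since it would be an eigenvector of $A$. In particular, the eigenvalue is simple.

**Step 3: the derivative at the crossing.** At $t_0$, work in an orthonormal eigenbasis of $A+zz^\top$, with eigenvalues $s_i^2$ and signs chosen so that $z_i\ge0$. Let $I_+=\{i:s_i>1\}$, let $I_-$ be its complement, and let $o\in I_-$ be the index with $s_o=1$. Then $z_o>0$. Some $i\in I_+$ has $z_i>0$, since otherwise $F(z)=0$ and $z$ solves (9) for every $\gamma$.

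Choose a smooth $\tilde f$ that vanishes near $[0,1]$ and equals $f$ near each $s_i^2$ with $i\in I_+$. The corresponding map $\tilde F$ is smooth and agrees with $F$ at nearby points where $\mu\le1$. Write $f_i=f(s_i^2)$, and let $f_{ij}$ be the divided difference of $\tilde f$ at $s_i^2,s_j^2$. The $f_{ij}$ vanish on $I_-\times I_-$ and are positive elsewhere.

By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), the derivative of the matrix function $\tilde f$ is entrywise multiplication by $[f_{ij}]$. The Jacobian $J$ of $\tilde F$ at $z$ is therefore

$$(J\delta)_i=f_i\delta_i+\sum_jf_{ij}z_j(z_j\delta_i+z_i\delta_j).$$

For small $\varepsilon>0$ we have $\mu((1-\varepsilon)z)<1$, so $\tilde F=F$ near $(1-\varepsilon)z$. Letting $\varepsilon\to0$ gives $0\preceq J\preceq I$. In particular, $I+\gamma J$ is invertible.

By the implicit function theorem, (9) with $\tilde F$ in place of $F$ has a smooth local solution. At $t_0$ it satisfies

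$$\frac{dz}{d\gamma}=-\delta,\qquad\frac{d\mu}{d\gamma}=-2z_o\delta_o,\qquad\text{where }\delta=(I+\gamma J)^{-1}F(z).$$

It suffices to prove $\gamma\delta_o<0$. Indeed, $\mu$ then falls below $1$ as $\gamma$ moves toward $0$. The local solution is thus the true solution for $t$ slightly above $t_0$, and it has $r(t)=k_0$. This contradicts the choice of $t_0$.

**Step 4: the sign.** Suppose first that $\gamma<0$. Then $\delta=\sum_{l\ge0}(|\gamma|J)^lF(z)$, and every term is entrywise nonnegative. Hence $\delta_o\ge|\gamma|(JF(z))_o>0$, as required.

Now let $\gamma>0$. Indices with $z_i=0$ decouple from the others, and we discard them. With $\zeta_i=\delta_i/z_i$ and $\kappa_{ij}=f_{ij}z_j^2$, the equation for $\delta$ becomes

$$(1+\gamma f_i)\zeta_i+\gamma\sum_j\kappa_{ij}(\zeta_i+\zeta_j)=f_i. \tag{10}$$

The numbers $\pi_j=z_j^2/s_j^2$ are squared coordinates of $w$ along left singular vectors of $Z$, so $\sum_j\pi_j\le1$. For $j\in I_+$ and $i\in I_+\cup\{o\}$, direct computation gives $\kappa_{ij}=\pi_js_j/(s_i(s_i+s_j))$. Therefore, for $i,j\in I_+$,

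$$0\le\frac{\kappa_{oj}}{s_i}-\kappa_{ij}=\frac{f_i\pi_js_j}{(1+s_j)(s_i+s_j)}\le f_i\pi_j. \tag{11}$$

Let $\xi=\sum_{j\in I_+}\kappa_{oj}\zeta_j$. Row $o$ of (10) reads $(1+\gamma\sum_j\kappa_{oj})\zeta_o=-\gamma\xi$, so we must show $\xi>0$.

Suppose $\xi\le0$. Let $i$ minimize $\zeta$ over $I_+$, and write $\zeta_i=-\nu$, so that $\nu\ge0$. For $l\in I_-$, row $l$ of (10) gives

$$\zeta_l=\frac{-\gamma\sum_{j\in I_+}\kappa_{lj}\zeta_j}{1+\gamma\sum_{j\in I_+}\kappa_{lj}}\le\nu.$$

Thus the terms with $j\in I_-$ in row $i$ are nonpositive. For the remaining terms, we use $\zeta_i\le0$, $\zeta_j\ge-\nu$ and (11):

$$\sum_{j\in I_+}\kappa_{ij}(\zeta_i+\zeta_j)\le\sum_{j\in I_+}\kappa_{ij}\zeta_j=\frac{\xi}{s_i}-\sum_{j\in I_+}\Big(\frac{\kappa_{oj}}{s_i}-\kappa_{ij}\Big)\zeta_j\le\nu f_i.$$

Row $i$ now gives $f_i\le-(1+\gamma f_i)\nu+\gamma\nu f_i=-\nu\le0$. This contradicts $f_i>0$. Hence $\xi>0$ and $\delta_o<0$, which completes the proof. ∎

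## F Proof of Proposition 4.5

Let $\Phi$ have singular values $s_i$ and left singular vectors $u_i$. Minimizing over $W$ leaves

$$\tfrac12\|Y\|_{\mathrm F}^2+\sum_i\psi\big(s_i,\|Y^\top u_i\|\big),\qquad \psi(s,\sigma)=\lambda_1s+\frac{\lambda_2s^2}{2}-\frac{\sigma^2s^2}{2(s^2+\omega)}.$$

By von Neumann's trace inequality, the sum is at least $\sum_i\psi(s_i,\sigma_i(Y))$. Taking the $u_i$ to be left singular vectors of $Y$ attains this value for any $s_i\ge0$. So at a global minimizer, each $s_i$ minimizes $\psi(\cdot,\sigma_i(Y))$.

We have $\psi(0,\sigma)=0$. For $s>0$, $\psi(s,\sigma)$ has the sign of $(2\lambda_1/s+\lambda_2)(s^2+\omega)-\sigma^2$. Hence $s_i>0$ when $\sigma_i(Y)>\tau$, and $s_i=0$ when $\sigma_i(Y)<\tau$. Finally, increasing $\lambda_2$ by $\varepsilon$ increases $\tau^2$ by at least $\omega\varepsilon$. ∎
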